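\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clip}[1]{\langle #1\rangle}

\title{Regional Leases and the Limits of Cooperation Among Service Providers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lotfi, Chen and Sarkar proved that when a Mobile Network Operator (MNO) and a Mobile Virtual Network Operator (MVNO) bargain over a lease and then compete in prices, the MVNO leases everything or nothing. We ask how far this agreement can be improved when their Hotelling market consists of identical regions, the leased share may vary by region, and each provider posts one national price. We allow every such lease, and every pure or mixed equilibrium with bounded prices not below cost. Suppose first that users must subscribe. For equally popular providers, the largest joint revenue rises from $5/9$ to exactly $1$. It is attained only by leasing everything in half of the regions and nothing in the rest. If one provider has a popularity advantage $\Delta\le1$, we again find the exact optimum and prove that only a partition of the regions attains it. A cubic equation gives the size of the partition. For $\Delta>1$, we find the exact optimum among equilibria in which the more popular provider does not randomize. Over all equilibria, the optimum is $\Delta+1/(8\Delta)+O(\Delta^{-2})$ as $\Delta\to\infty$, and for $\Delta\ge8$ only mixed equilibria exceed $\Delta$. Finally, if the providers are equally popular and users with net valuation $v$ may abstain, the optimum is $\min\{1,v\}$.
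\end{abstract}

\section{Introduction}

An MNO that leases resources to an MVNO strengthens a rival. Lotfi, Chen and Sarkar \cite{source} study this tension in a model where the leased share $t$ sets the Hotelling transport costs of the two Service Providers (SPs) to $t$ and $1-t$. Their Nash Bargaining Solution (NBS) has $t=0$ or $t=1$. When every End-User (EU) must subscribe, it earns a joint revenue of $5/9$. The sequels \cite{partI,partII} give one SP a prior advantage $\Delta\ge0$ in popularity. For $\Delta<1$, the NBS assigns all resources to that SP, and the joint revenue is
\begin{equation}\label{eq:Ju}
J_u=\frac{(2+\Delta)^2+(1-\Delta)^2}{9}
\end{equation}
\cite[Theorem 5 and Corollary 1]{partII}. In particular, when $\Delta=0$ no lease earns more than not leasing at all.

These results use one share for the whole market. Network resources, however, are local, whereas plans are often priced nationally. In this work, we split the market into identical regions and let the share depend on the region. The EUs and the price competition are unchanged, and a constant share gives back the original model. We ask for the most revenue that any such lease can sustain. The convexity argument of \cite{source} no longer applies. Demand is in general neither concave nor convex, and some leases admit no pure price equilibrium.

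It is known that a uniform price across unlike areas can soften competition. Valletti, Hoernig and Barros \cite{vhb} and Anton, Vander Weide and Vettas \cite{avv} show this for an entrant with partial coverage. Gabrielsen, Johansen and Straume \cite{gjs} study national prices with local quality competition, and Mu et al.\ \cite{mu} study Cournot competition between SPs with different coverage areas. A partition of the regions produces a two-step density of tastes, as in Shaffer and Zhang \cite{sz} and Gabszewicz and Wauthy \cite{gw}. The values $5/9$ and $1$ are also familiar as the profits on a Hotelling line when its two halves are priced separately and jointly \cite{ft}. The closest work in method is that of Armstrong and Zhou \cite{az}, who design consumer information and use price deviations to bound the distribution of tastes. We borrow that idea. To our knowledge, these works do not optimize over regional divisions of a shared resource. Our contribution is the upper bounds over all leases and mixed equilibria, and the leases that meet them.

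We present the model in Section~\ref{sec:model} and treat EUs who must subscribe in Section~\ref{sec:covered}. We first solve the price game for a family of partitions (Theorem~\ref{thm:partition}). Our main result is that, for $\Delta\le1$, one of these partitions is the unique optimal lease up to relabeling the regions (Theorem~\ref{thm:main}). For $\Delta<1$, each SP earns more from EUs under this partition than it would by holding all the resources (Corollary~\ref{cor:both}). Theorem~\ref{thm:large} treats $\Delta>1$. It is exact when the more popular SP does not randomize, and asymptotically tight in general. Section~\ref{sec:outside} lets EUs abstain when $\Delta=0$, and Section~\ref{sec:conclusion} concludes.

\section{Model}\label{sec:model}

\subsection*{SPs:}
As in \cite{source}, SP$_L$ is the MNO and SP$_F$ is the MVNO. Regions are indexed by $r\in[0,1]$. In region $r$, SP$_L$ builds $I_L(r)\ge I_{\min}>0$ and leases $I_F(r)\in[0,I_L(r)]$ to SP$_F$. Both functions are measurable.

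\begin{definition}
The \emph{lease} is the function $t(r)=I_F(r)/I_L(r)$. It is \emph{uniform} if it is constant. It is a \emph{partition of size $h$} if, up to a null set, it equals $1$ on a set of measure $h$ and $0$ elsewhere.
\end{definition}

SP$_j$ charges one price $p_j\ge c$, where $c$ is the cost of serving a subscriber. We call $p_j-c$ its \emph{margin}. Its \emph{revenue} $R_j$ is the expected product of its margin and its mass of subscribers. The joint revenue is $J=R_L+R_F$. If SP$_F$ pays SP$_L$ the amount $S\in\mathbb{R}$, the payoffs are
\[
\pi_F=R_F-S,\qquad \pi_L=R_L+S-\gamma\int_0^1 I_L(r)^2\,dr,\qquad \gamma>0.
\]

\subsection*{EUs:}
An EU is a pair $(r,x)$, distributed uniformly on $[0,1]^2$. Its utilities from the two SPs are
\[
u_L=v^L-p_L-t(r)x,\qquad u_F=v^F-p_F-(1-t(r))(1-x).
\]
Let $\Delta=v^L-v^F$. The model of \cite{source} has $\Delta=0$. We assume $\Delta\ge0$. Results for $\Delta<0$ follow by exchanging the SPs in the price game and replacing $t$ by $1-t$.

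\subsection*{Game Formulation:}
The game has three stages:
\begin{enumerate}
\item The SPs bargain over $I_L(\cdot)$, $I_F(\cdot)$ and $S$.
\item They choose prices simultaneously and non-cooperatively.
\item Each EU chooses its best option.
\end{enumerate}

\begin{definition}
An \emph{equilibrium} of a lease is a Nash equilibrium of Stage 2 in which each SP uses a probability distribution with bounded support in $[c,\infty)$. Deviations to all prices in $[c,\infty)$ are allowed.
\end{definition}

\section{EUs with No Outside Option}\label{sec:covered}

In this section every EU joins one of the SPs. We proceed by backward induction.

\subsection{Equilibrium Analysis}

\subsubsection*{Stage 3}
Put $a=p_L-c-\Delta$ and $b=p_F-c$, so that the margins are $a+\Delta$ and $b$. Write $\clip{y}=\min\{1,y^+\}$. Let $T=t(r)$ for a uniformly random $r$, and let $\theta=\E T$. An EU prefers SP$_F$ when $x>1-t(r)-(a-b)$. Hence SP$_F$ serves a mass $\Phi(a-b)$, where
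\[
\Phi(z)=\E\clip{T+z}.
\]
The function $\Phi$ is $1$-Lipschitz. Its one-sided derivatives are $\Phi'_-(z)=\Prob(0<T+z\le1)$ and $\Phi'_+(z)=\Prob(0\le T+z<1)$. Thus $\Phi'_-$ is nondecreasing on $(-\infty,0]$, and
\begin{align}
&\Phi(z)\le(1+z)^+\,\Phi'_-(z)\quad\text{and}\quad \Phi'_-(z)\le\Phi'_+(z)\qquad\text{for } z<0,\label{eq:left}\\
&1-\Phi(z)\le\Phi'_-(z)\quad\text{for } z>0,\qquad 1-\Phi(0)\le\Phi'_+(0).\label{eq:right}
\end{align}

\subsubsection*{Stage 2}
Against any $b\le1$, the revenue of SP$_L$ is nonincreasing in $a\ge1$, because in each region it equals $(a+\Delta)(1-t+b-a)^+$. Likewise, against any $a\le1$, the revenue of SP$_F$ is nonincreasing in $b\ge1$. A game with compact intervals as strategy sets and continuous payoffs has a mixed equilibrium \cite{glicksberg}. Applying this to the game restricted to $a,b\le1$ shows that every lease has an equilibrium.

We describe an equilibrium by random values $A,B$ of $a,b$, with $A,B,T$ independent. Let $\bar a,\bar b$ be the largest points of their supports, and let $n_L,n_F$ be the expected market shares. By continuity, every point of a support is a best response. Taking one-sided derivatives at support points with positive margins gives
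\begin{align}
(a+\Delta)\,\E\Phi'_-(a-B)&\le 1-\E\Phi(a-B)\le(a+\Delta)\,\E\Phi'_+(a-B),\label{eq:focL}\\
b\,\E\Phi'_+(A-b)&\le \E\Phi(A-b)\le b\,\E\Phi'_-(A-b).\label{eq:focF}
\end{align}

\begin{lemma}\label{lem:top}
If $J>\Delta$, then $R_F>0$. If $R_F>0$, then $R_L>0$ and one of the following holds:
\begin{itemize}
\item[(i)] $\bar a+\Delta\le1$ and $\bar b\le1$;
\item[(ii)] $\bar a+\Delta>1$, $A<\bar b$ almost surely, and $2\bar b\le1+\bar a$. In particular, $\bar a\le\bar b\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\Phi(z)>0$ for $z>0$, the equality $R_F=0$ forces $A\le0$ almost surely, and then $J\le\Delta$. Now let $R_F>0$. Then $B\ge R_F$. The margin $R_F/2$ gives SP$_L$ positive demand, so $R_L>0$.

Suppose that $\Prob(A\ge\bar b)>0$. Then $z=\bar a-B\ge0$, and we claim that $1-\Phi(z)\le\Phi'_-(z)$. For $z>0$ this is \eqref{eq:right}. The value $z=0$ occurs only if $\bar a=\bar b$, and then $A$ has an atom at $\bar b$. By \eqref{eq:focF}, $\E[(\Phi'_+-\Phi'_-)(A-\bar b)]\le0$. By \eqref{eq:left}, the integrand is nonnegative off that atom. Hence $\Phi'_+(0)\le\Phi'_-(0)$, and \eqref{eq:right} proves the claim. The demand of SP$_L$ at $\bar a$ is positive, so \eqref{eq:focL} gives $\bar a+\Delta\le1$. Since $\bar b\le\bar a$, (i) holds.

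Otherwise $A<\bar b$ almost surely. By \eqref{eq:left} and \eqref{eq:focF},
\[
0<\bar b\,\E\Phi(A-\bar b)\le(1+\bar a-\bar b)^+\,\E\Phi(A-\bar b).
\]
So $\bar b\le1+\bar a-\bar b\le1$, and (i) or (ii) holds.
\end{proof}

For $k\in[0,1]$, define
\[
h_k=\frac{k^2}{1+k^2},\qquad \beta_k=\frac{1+k}{2},\qquad \nu_k=\frac{1-k}{2}.
\]
The product $h_k(k+\Delta+\beta_k)$ increases strictly from $0$ to $1+\Delta/2$. Let $\kappa\in(0,1]$ be the unique solution of
\begin{equation}\label{eq:kappa}
h_\kappa(\kappa+\Delta+\beta_\kappa)=1,\qquad\text{equivalently}\qquad 3\kappa^3+(2\Delta-1)\kappa^2=2.
\end{equation}
Note that $\kappa+\Delta=\kappa^{-2}+\nu_\kappa\ge1$.

\begin{theorem}\label{thm:partition}
Let $0<k\le\kappa$ and $k+\Delta\ge1$. A partition of size $h_k$ has a unique equilibrium. The margin of SP$_L$ is $k+\Delta$. The margin of SP$_F$ is $\beta_k$ if $k=\kappa$, and is randomized between $\beta_k$ and $k\beta_k$ if $k<\kappa$. The joint revenue is
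\[
\Psi(k)=\frac{(2-h_k)(k+\Delta)^2}{3k+2\Delta}+h_k\beta_k^2 .
\]
\end{theorem}

\begin{remark}
At the margin $\beta_k$, SP$_F$ sells only in its own territory. At $k\beta_k$, it also invades the territory of SP$_L$. The size $h_\kappa$ is just large enough to keep it from invading.
\end{remark}

\begin{proof}
We drop the subscript $k$ and put $P=k+\Delta$. Since $h\le1/2$, for $z\le1$ we have
\[
\Phi(z)=\max\{0,\ h(1+z),\ h+(1-h)z\}.
\]

\textbf{Part A: uniqueness.} If $R_F=0$, then $A\le-1$ and $R_L\le\Delta-1$. But $a=-1+\epsilon$ earns at least $(\Delta-1+\epsilon)(1-h\epsilon)$. This is larger for small $\epsilon>0$, because $h\Delta<1$. Hence $R_F>0$, and Lemma~\ref{lem:top} gives $R_L>0$ and $\bar a\le1$.

On $[-\Delta,1]$, the demand of SP$_L$ is concave and nonincreasing, so its revenue is concave. Between two maximizers, its demand would equal the strictly convex function $R_L/(a+\Delta)$, which is impossible. So $A$ is a constant $a\in(-1,1]$.

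The revenue of SP$_F$ is the maximum of $0$, $hb(1+a-b)$ and $(1-h)b(k^2+a-b)$. Comparing the peaks of these parabolas amounts to comparing $k(1+a)$ with $(k^2+a)^+$, and $k(1+a)-(k^2+a)=(1-k)(k-a)$.
\begin{itemize}
\item If $a<k$, the best response is $b=(1+a)/2$. The derivative of the revenue of SP$_L$ is then $1-h(a+\Delta+b)>1-h(P+\beta)\ge0$.
\item If $a>k$, the best response is $b=(k^2+a)/2>k^2$. The derivative is then $1-(1-h)(a+\Delta+b)<1-(1-h)(1+k^2)=0$.
\end{itemize}
Thus $a=k$, and SP$_F$ uses only $\beta$ and $k\beta$, each of which earns $h\beta^2$. If $k=1$, then $\Delta=0$, these prices coincide, and the derivative for SP$_L$ vanishes. If $k<1$, let $\lambda$ be the probability of $k\beta$. The derivative vanishes exactly when
\[
(1-\lambda)\bigl[1-h(P+\beta)\bigr]+\lambda\bigl[1-(1-h)(P+k\beta)\bigr]=0 .
\]
The second bracket is negative. The first is nonnegative, and is zero only for $k=\kappa$. This determines $\lambda\in[0,1)$, and $\lambda=0$ exactly when $k=\kappa$.

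\textbf{Part B: existence and revenue.} In this profile SP$_F$ plays best responses. The revenue of SP$_L$ is concave up to $a=1$, stationary at $k$, and nonincreasing beyond $1$. So the profile is an equilibrium.

At the two prices of SP$_F$, the pair $(\Phi,\Phi')$ equals $(h\beta,h)$ and $((1-h)k\beta,1-h)$. Both pairs satisfy $2\Phi-k\Phi'=h$. Stationarity for SP$_L$ says that $\E\Phi'=n_L/P$. Hence $2(1-n_L)-kn_L/P=h$, and $J=Pn_L+h\beta^2=\Psi(k)$.
\end{proof}

\subsection{The Best Lease}

For $k=\kappa$, the revenues are $R_L=h_\kappa(\kappa+\Delta)^2$ and $R_F=h_\kappa\beta_\kappa^2$. By \eqref{eq:kappa}, their sum is
\begin{equation}\label{eq:Jstar}
J^*=\Psi(\kappa)=h_\kappa\bigl[(\kappa+\Delta)^2+\beta_\kappa^2\bigr]=\Delta-\nu_\kappa+2h_\kappa\beta_\kappa^2 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $0\le\Delta\le1$. Every equilibrium of every lease satisfies $J\le J^*$. Equality holds if and only if the lease is a partition of size $h_\kappa$.
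\end{theorem}

\begin{remark}
For $\Delta=0$ we have $\kappa=1$, $h_\kappa=1/2$ and $J^*=1$. So the best regional lease multiplies the joint revenue of \cite{source} by exactly $9/5$.
\end{remark}

The proof examines the demand of SP$_F$ at its highest price. That demand must be small, or SP$_L$ would lower its own highest price. It must also be large, or SP$_F$ would prefer to invade. The next two lemmas make these statements precise, and hold for every $\Delta\ge0$. Put
\[
\alpha=\E A,\qquad P=\alpha+\Delta,\qquad U=\bar b-A,\qquad D=\E\Phi(-U),\qquad g=\Prob(T>U).
\]

\begin{lemma}\label{lem:upper}
Let $J>\max\{1,\Delta\}$. Then alternative (ii) of Lemma~\ref{lem:top} holds, and
\begin{equation}\label{eq:D}
D=\E(T-U)^+=\bar b\,g>0,\qquad R_F=\bar bD.
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] $J\le Pn_L+R_F\le P-D(P-\bar b)$, and $P\ge J$. The first inequality is strict unless $A$ is constant.
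\item[(b)] $D\le\bar b/(\bar a+\Delta+\bar b)$.
\item[(c)] If $A>0$ almost surely, then $\bar b\le\beta_\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
Alternative (i) would give $J\le1$. So (ii) holds, $U>0$ almost surely, and \eqref{eq:D} follows from \eqref{eq:left} and \eqref{eq:focF}.

(a) All prices in a support earn the same revenue. Hence $n_L=R_L\,\E[1/(A+\Delta)]\ge R_L/P$ by Jensen's inequality, strictly unless $A$ is constant. Also $n_F\ge D$. Thus $J\le(1-D)P+D\bar b$. Since $\bar b\le1<J$, this forces $P\ge J$.

(b) Let $\ell=\bar a+\Delta>1$, and suppose that $\ell g>1-D$. Consider $z=\bar a-B$, which is at least every value of $-U$. If $z\le0$, monotonicity gives $\Phi'_-(z)\ge g$ and $\Phi(z)\ge D$, so $\ell\Phi'_-(z)>1-\Phi(z)$. If $z>0$, then \eqref{eq:right} gives $\ell\Phi'_-(z)\ge1-\Phi(z)$, strictly whenever $\Phi(z)<1$. Since SP$_L$ has positive demand at $\bar a$, averaging contradicts \eqref{eq:focL}. So $\ell g\le1-D$, which is (b).

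(c) Here $U<\bar b$, so
\[
(T-U-\bar b)\one\{T>U\}\le(1-U-\bar b)\one\{T\ge\bar b\}.
\]
By \eqref{eq:D}, the left side has mean zero. If $\Prob(T\ge\bar b)$ were zero, that mean would be negative, because $g>0$. Independence now gives $0\le1-\E U-\bar b=1+\alpha-2\bar b$.
\end{proof}

\begin{lemma}\label{lem:invade}
Let $J>\max\{1,\Delta\}$, $\alpha\ge1/3$, and $A\ge1/8$ almost surely. Then $D\ge h_\alpha\beta_\alpha$.
\end{lemma}

We prove Lemma~\ref{lem:invade} in Appendix~\ref{app:invade}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:partition}, the partition earns $J^*$. Take any equilibrium with $J\ge J^*$. We show that $J=J^*$ and that the lease is this partition.

First let $\Delta=0$. Alternative (ii) of Lemma~\ref{lem:top} is impossible, so both margins are at most $1$ and $J=1$. Every price in a support has positive demand, so $A=B=1$. Conditions \eqref{eq:focL} and \eqref{eq:focF} give $\Prob(T>0)\le1-\theta$ and $\Prob(T<1)\le\theta$. Adding them shows that $T\in\{0,1\}$ almost surely. The two inequalities then give $\theta=1/2$.

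Now let $0<\Delta\le1$.

\textbf{Step (i): estimates on $J^*$.} In this step, $h,\beta,\nu$ carry the subscript $\kappa$. By \eqref{eq:kappa} and \eqref{eq:Jstar}, $J^*\ge1/(2h)>1$. Evaluating the left side of \eqref{eq:kappa} at $0.77$ shows that $\kappa>0.77$. Hence $h>0.372$ and $\nu<0.115$. Also $2+\Delta=1/h+3\nu$, so $1/(2+\Delta)\le h/(1+\nu)$. Therefore
\begin{equation}\label{eq:estimate}
J^*-\Delta-\frac1{2+\Delta}\ \ge\ h\Bigl[2(1-\nu)^2-\frac1{1+\nu}\Bigr]-\nu\ \ge\ 0.372\cdot0.669-0.115\ >\ \frac18 ,
\end{equation}
where we used that the bracket decreases in $\nu$ on $[0,0.115]$.

\textbf{Step (ii): Lemma~\ref{lem:invade} applies.} Lemma~\ref{lem:upper} applies because $J>1$. We claim that $(2+\Delta)\bar b^2\le\bar a+\Delta+\bar b$. If $\bar b\le1/2$, the left side is below $1$ and the right side is above $1$. If $1/2\le\bar b\le1$, the right side is at least $3\bar b-1+\Delta\ge2\bar b^2+\Delta\bar b^2$. So Lemma~\ref{lem:upper}(b) gives $R_F\le1/(2+\Delta)$. By \eqref{eq:estimate},
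\[
A+\Delta\ge R_L=J-R_F>\Delta+\tfrac18\quad\text{almost surely}.
\]
Lemma~\ref{lem:upper}(a) and \eqref{eq:estimate} also give $\alpha\ge J^*-\Delta>1/3$.

\textbf{Step (iii): the bound.} By Lemmas~\ref{lem:upper} and~\ref{lem:invade},
\[
h_\alpha\beta_\alpha\le D\le\frac{\bar b}{P+\bar b}\le\frac{\beta_\alpha}{P+\beta_\alpha}.
\]
Comparing with \eqref{eq:kappa}, we obtain $\alpha\le\kappa$. Define $\psi(k)=k+\Delta-h_k\beta_k(\Delta-\nu_k)$, so that $\psi(\kappa)=J^*$. Since $P>1>\beta_\alpha$,
\begin{equation}\label{eq:chain}
J\le P-D(P-\bar b)\le P-D(P-\beta_\alpha)\le\psi(\alpha).
\end{equation}
For $0<k<1$, we have $\Delta-\nu_k\le\beta_k$. Hence
\[
\psi'(k)\ge1-h_k\beta_k-\frac{2k\beta_k^2}{(1+k^2)^2}\ge1-h_k\beta_k-\frac{k}{1+k^2}>0 .
\]
Thus $J\le\psi(\alpha)\le\psi(\kappa)=J^*$.

\textbf{Step (iv): equality.} Since $J\ge J^*$, we have $\alpha=\kappa$ and equality throughout \eqref{eq:chain}. So $A$ is the constant $\kappa$, $\bar b=\beta_\kappa$, $U=\nu_\kappa$ and $g=h_\kappa$. Now \eqref{eq:D} reads $\E(T-\nu_\kappa)^+=(1-\nu_\kappa)\Prob(T>\nu_\kappa)$. Hence $T=1$ on the event $T>\nu_\kappa$, which has probability $h_\kappa$. At the margin $\kappa\beta_\kappa$, SP$_F$ would serve
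\[
h_\kappa+(1-h_\kappa)\kappa\nu_\kappa+\E\bigl[T\one\{T\le\nu_\kappa\}\bigr].
\]
The first two terms already earn $h_\kappa\beta_\kappa^2=R_F$. So the last term is zero, and the lease is a partition of size $h_\kappa$.
\end{proof}

\subsection{The Bargaining Framework}

We turn to Stage 1. Fix disagreement payoffs $d_L,d_F$, a bargaining power $w\in(0,1)$, and any rule that selects an equilibrium for each lease. The NBS maximizes $(\pi_F-d_F)^w(\pi_L-d_L)^{1-w}$ subject to $\pi_j\ge d_j$.

\begin{corollary}\label{cor:nbs}
Let $0\le\Delta\le1$ and $u^*=J^*-\gamma I_{\min}^2-d_L-d_F>0$. In the NBS, $I_L=I_{\min}$ almost everywhere and the lease is a partition of size $h_\kappa$. The payoffs are $\pi_F=d_F+wu^*$ and $\pi_L=d_L+(1-w)u^*$.
\end{corollary}

\begin{proof}
We use the reduction of \cite{source}. The surplus $u=\pi_L+\pi_F-d_L-d_F$ does not depend on $S$. The best $S$ splits it in the proportions $w$ and $1-w$, and the objective becomes $w^w(1-w)^{1-w}u$. Revenue depends only on the lease, so $I_L=I_{\min}$. Theorems~\ref{thm:partition} and~\ref{thm:main} identify the lease under every selection rule.
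\end{proof}

For $\Delta<1$, a uniform lease $t$ yields $R_L=(2+\Delta-t)^2/9$ and $R_F=(1-\Delta+t)^2/9$ \cite[Theorem 1]{partII}. The optimal partition beats the best of these for both SPs at once.

\begin{corollary}\label{cor:both}
Let $0\le\Delta<1$. The partition of size $h_\kappa$ gives $R_L>(2+\Delta)^2/9$ and $R_F>(2-\Delta)^2/9$.
\end{corollary}

\begin{proof}
Drop the subscript $\kappa$. By \eqref{eq:kappa}, $1/h=2+\Delta-3\nu$, $3(\kappa+\Delta)=2/h-(1-\Delta)$ and $3\beta=1/h+(1-\Delta)$. Also $\Delta=\kappa^{-2}-1+3\nu\ge7\nu$. We expand $R_L=h(\kappa+\Delta)^2$ and $R_F=h\beta^2$, and discard the positive term $h(1-\Delta)^2$. This gives
\[
9R_L>4+8\Delta-12\nu\ge(2+\Delta)^2,\qquad 9R_F>4-\Delta-3\nu\ge(2-\Delta)^2. \qedhere
\]
\end{proof}

\subsection{A Large Advantage in Popularity}

For $\Delta>1$, SP$_L$ can lease nothing, price SP$_F$ out of the market, and earn $\Delta$. A partition still does better. Let $\Psi^*=\max_{0\le k\le\kappa}\Psi(k)$.

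\begin{theorem}\label{thm:large}
Let $\Delta>1$.
\begin{itemize}
\item[(a)] We have $\Psi^*>\Delta$, and a partition attains $\Psi^*$. For every lease, every equilibrium in which SP$_L$ does not randomize has $J\le\Psi^*$.
\item[(b)] As $\Delta\to\infty$, both $\Psi^*$ and the supremum of $J$ over all leases and all equilibria equal $\Delta+\frac1{8\Delta}+O(\Delta^{-2})$.
\item[(c)] If $\Delta\ge8$, every pure equilibrium of every lease has $J\le\Delta$.
\end{itemize}
\end{theorem}

\begin{remark}
For large $\Delta$, a nearly optimal lease gives SP$_F$ a territory of size about $1/(4\Delta^2)$, from which it occasionally invades. By (a) and (c), an analysis restricted to pure equilibria would miss the entire gain.
\end{remark}

We prove Theorem~\ref{thm:large} in Appendix~\ref{app:large}.

\subsection{Numerical Results and Discussions}

Table~\ref{tab:values} evaluates \eqref{eq:Ju}, \eqref{eq:kappa} and \eqref{eq:Jstar}. For $\Delta\le1$, the all-or-nothing rule of \cite{source} survives within each region but fails in the aggregate. The less popular SP receives between $37\%$ and $50\%$ of the resources, whereas in \cite{partII} it receives none.

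\begin{table}[ht]
\centering
\caption{The optimal partition and the best uniform lease}\label{tab:values}
\begin{tabular}{c|ccc|cc}
$\Delta$ & size $h_\kappa$ & $p_L-c$ & $p_F-c$ & $J^*$ & $J_u$\\\hline
0    & 0.500 & 1.000 & 1.000 & 1.000 & 0.556\\
0.25 & 0.465 & 1.183 & 0.966 & 1.086 & 0.625\\
0.5  & 0.433 & 1.374 & 0.937 & 1.196 & 0.722\\
0.75 & 0.403 & 1.571 & 0.911 & 1.329 & 0.847\\
1    & 0.375 & 1.775 & 0.888 & 1.480 & 1.000
\end{tabular}
\end{table}

For $\Delta=0$, every EU is worse off under the partition. Under the NBS of \cite{source}, an EU can obtain zero transport cost at the price $c+2/3$. Under the partition it pays $c+1$. This effect depends on national pricing, since regional prices would split the game into copies of the uniform one.

Partitions also affect the sequential game of \cite{source}, where $\Delta=0$ and SP$_F$ pays $sI_F^2$. Suppose that this fee is charged region by region and that $I_L$ is constant. Leasing everything gives SP$_F$ the payoff $4/9-sI_L^2$. Leasing everything in half of the regions gives $1/2-sI_L^2/2$. So full leasing, called Outcome B in \cite{source}, is not a best response at any fee $s\ge0$.

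\section{EUs with Outside Option}\label{sec:outside}

We now let each EU abstain and receive utility zero. An EU who is indifferent between subscribing and abstaining subscribes. This differs from the outside option of \cite{source}, which is modeled by an additive demand term. Let $\Delta=0$ and $v=v^L-c=v^F-c>0$.

\begin{theorem}\label{thm:outside}
Every equilibrium of every lease has $J\le\min\{1,v\}$. The partition of size $1/2$ has an equilibrium that attains this bound.
\end{theorem}

\begin{remark}
For $v\le1$, the SPs collect the largest possible social surplus in this equilibrium. A cartel with personalized prices could do no better.
\end{remark}

\begin{proof}
\textbf{Part A: attainment.} Under the partition, let both margins be $m=\min\{1,v\}$. Each SP earns $m/2$. A deviation to $m'$ earns at most $m'(1+m-m')^+/2$, and earns nothing if $m'>v$. On $[0,v]$, this bound is largest at $m'=m$.

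\textbf{Part B: the bound.} No EU pays a margin above $v$, so $J\le v$. Suppose that $J>1$. Some SP then sells at margins above $1$ with positive probability. Its rival earns a positive amount at the margin $1/2$, so both revenues are positive.

Let $m>1$ be the largest margin in the two supports. Choose an SP whose support contains $m$, and let $\tau$ be its transport coefficient, either $T$ or $1-T$. If both supports contain $m$, choose an SP with $\E\tau\ge1/2$. Revenue is left-continuous in the own margin, so $m$ is a best response. Hence $m\le v$, and the expected demand $N$ at $m$ is positive. Against a rival margin $m'\le m$, the demand in a region is
\[
n=\min\{1-\tau+m'-m,\ (v-m)/\tau\}^+ ,
\]
where the second entry is $+\infty$ if $\tau=0$. Lowering $m$ by $\epsilon$ raises each finite entry by at least $\epsilon$.

If $m'<m$, then $n<1$. So every region with $n>0$ gains demand at a rate of at least $1\ge n$. If $m'=m$, both entries are nonnegative, and every region with $\tau>0$ gains at a rate of at least $1$. The total rate is then at least $\Prob(\tau>0)\ge\E\tau\ge1-\E\tau\ge\E n$. By Fatou's lemma, expected demand grows at a rate of at least $N$. So revenue grows at a rate of at least $(m-1)N>0$, a contradiction.
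\end{proof}

\section{Conclusion}\label{sec:conclusion}

With identical regions and national prices, partitions improve on the all-or-nothing lease. When EUs must subscribe and $\Delta\le1$, we found the exact limit of this improvement over all leases and all equilibria. We did the same for $\Delta=0$ when EUs may abstain. For $\Delta>1$, our bound over all equilibria is only asymptotically tight, and we do not know whether randomization by the more popular SP can raise $J$ above $\Psi^*$. Regional leases under the additive demand term of \cite{source} also remain to be analyzed.

\appendices

\section{Proof of Lemma~\ref{lem:invade}}\label{app:invade}

Here $h,\beta,\nu$ carry the subscript $\alpha$. By Lemma~\ref{lem:upper}, $\alpha<\bar b\le\beta$, so $\alpha<1$. If $g>1/2$, then $D=\bar bg>\alpha/2\ge h\beta$. So assume that $g\le1/2$.

We test a deviation of SP$_F$ from $\bar b$ to $b_0=\alpha\beta$. Put $e=\beta-\bar b\ge0$, and define
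\[
\zeta=\alpha-b_0=\alpha\nu,\qquad \delta=\bar b-b_0=2\beta\nu-e,\qquad \eta=\E U-\zeta=2\nu^2-e .
\]
Then $\zeta\le1/8$ and $0<\delta=\E U+\zeta\le1/2$. Since $A\ge1/8$,
\begin{equation}\label{eq:Udelta}
U+\delta=2\bar b-b_0-A\le1+\zeta-A\le1 .
\end{equation}

\textbf{Step (i): the demand gained.} In a region with share $t$, the deviation gains the expected length $G(t)$ of $[t-U,\,t-U+\delta]\cap[0,1]$. Let $\mu=\E\min\{U,\delta\}$.
\begin{itemize}
\item If $t\le1-\delta$, then $G(t)=\delta-\E\min\{\delta,(U-t)^+\}\ge\delta-\mu$.
\item If $\delta\le t\le1-\delta$, the same formula also gives $G(t)\ge\delta-\E(U-\delta)^+=\zeta+\mu\ge\mu$.
\item If $t>1-\delta$, then $t>U$ by \eqref{eq:Udelta}, and $G(t)=\E\min\{\delta,\,1-t+U\}\ge\mu$.
\end{itemize}
Let $\rho=\min\{g,\Prob(T\ge\delta)\}$. By \eqref{eq:Udelta} and $\delta\le1/2$, we have $\Prob(T>1-\delta)\le\rho\le\Prob(T\ge\delta)$. We can therefore use the bound $\mu$ on a mass $\rho$ of regions and the bound $\delta-\mu$ on the rest. Since $\rho\le1/2$ and $\mu\le\E U$,
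\[
\E G(T)\ge\rho\mu+(1-\rho)(\delta-\mu)\ge\rho\,\E U+(1-\rho)\zeta=\zeta+\rho\eta .
\]
The deviation is not profitable, so $b_0(D+\E G(T))\le\bar bD$. Hence
\begin{equation}\label{eq:nodev}
\delta D\ge b_0(\zeta+\rho\eta).
\end{equation}

\textbf{Step (ii): $\rho$ is close to $g$.} By \eqref{eq:Udelta},
\[
(T-U-\delta)\one\{T>U\}\le(1-U-\delta)\one\{T\ge\delta\}.
\]
By \eqref{eq:D}, the left side has mean $D-\delta g=b_0g$. By independence, the right side has mean $(b_0+2e)\Prob(T\ge\delta)$. So $b_0g\le(b_0+2e)\rho$, and
\[
0\le b_0(g-\rho)\le2eg .
\]

\textbf{Step (iii): combining the bounds.} Step (ii) gives $b_0\rho\eta\ge b_0g\eta-2eg\eta^+$. Substituting this and $D=\bar bg$ in \eqref{eq:nodev} yields
\[
b_0\zeta\le g\bigl(\delta\bar b-b_0\eta+2e\eta^+\bigr).
\]
Expanding the definitions, we find
\[
\delta\bar b-b_0\eta=\bar b\,\nu(1+\alpha^2)-e(\delta+2\alpha\nu^2).
\]
Since $\alpha\ge1/3$, we have $2\nu\le\beta$, and so $2\eta^+\le\delta$. Therefore $\alpha^2\beta\nu=b_0\zeta\le D\,\nu(1+\alpha^2)$. This is $D\ge h\beta$. \hfill$\square$

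\section{Proof of Theorem~\ref{thm:large}}\label{app:large}

Let $\Delta>1$. For the upper bounds we may assume that $J>\Delta$. Then Lemma~\ref{lem:upper} applies, and $0<\alpha<\bar b\le1$. Again $h,\beta,\nu$ carry the subscript $\alpha$. Since $A\le1$, the margin $\alpha/2$ gives SP$_F$ a demand of at least $\E(A-\alpha/2)$. Thus
\begin{equation}\label{eq:RF}
R_F\ge\alpha^2/4 .
\end{equation}
We also use the identity
\begin{equation}\label{eq:expand}
\frac{2(k+\Delta)^2}{3k+2\Delta}=\Delta+\frac k2+\frac{k^2}{6k+4\Delta}.
\end{equation}

\begin{lemma}\label{lem:average}
Suppose also that $A>0$ almost surely. Let $\sigma=R_F/\beta^2$ and $\omega=\E(A-\alpha)^+$. Then $\sigma\le\theta$, and
\[
J\le\bigl(2-(1-\omega)\sigma\bigr)\frac{P^2}{2P+\alpha}+R_F .
\]
\end{lemma}

\begin{proof}
Since $0<U<1$, we have $(T-U)^+\le T(1-U)$. So $R_F\le\theta\,\bar b(1+\alpha-\bar b)\le\theta\beta^2$, which is $\sigma\le\theta$.

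For $b$ in the support of $B$, let $f(b)=\E\Phi(A-b)=R_F/b$ and $q(b)=\E\Phi'_+(A-b)$. By \eqref{eq:focF}, $b\,q(b)\le f(b)$. By Lemma~\ref{lem:upper}(c), $b\le\beta$. We claim that
\begin{equation}\label{eq:tangent}
2f(b)-\alpha q(b)\ge(1-\omega)\sigma .
\end{equation}
If $\alpha\le b\le\beta$, the left side is at least $R_F(2b-\alpha)/b^2$. This expression is nonincreasing in $b\ge\alpha$ and equals $\sigma$ at $b=\beta$.

If $b<\alpha$, the left side is at least $f(b)-(\alpha-b)q(b)$. Put $W=A-\alpha\le1$ and $y=T+A-b$. Checking the cases $y<0$, $0\le y<1$ and $y\ge1$ gives
\[
\clip{y}-(\alpha-b)\one\{0\le y<1\}\ge\min\{T+W,1\}\ge T+W-TW^+ .
\]
The right side has mean $\theta(1-\omega)\ge\sigma(1-\omega)$. This proves \eqref{eq:tangent}.

By \eqref{eq:focL} and Jensen's inequality,
\[
\E q(B)\ge R_L\,\E[(A+\Delta)^{-2}]\ge n_L\,\E[(A+\Delta)^{-1}]\ge n_L/P .
\]
Averaging \eqref{eq:tangent} over $B$ now gives $2(1-n_L)-\alpha n_L/P\ge(1-\omega)\sigma$. The lemma follows from $J\le Pn_L+R_F$.
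\end{proof}

\textbf{Part (a).} By \eqref{eq:expand}, $\Psi(0)=\Delta$ and $\Psi'(0)=1/2$. So $\Psi^*>\Delta$, and a partition attains $\Psi^*$ by Theorem~\ref{thm:partition}.

Let $A=\alpha$ be constant, so that $\omega=0$. At the margin $\alpha\beta$, the demand of SP$_F$ is
\[
\Phi(\alpha\nu)\ge\theta+(1-\theta)\alpha\nu\ge\sigma+(1-\sigma)\alpha\nu .
\]
Hence $\sigma\beta^2\ge\alpha\beta\bigl(\sigma+(1-\sigma)\alpha\nu\bigr)$, which rearranges to $\sigma\ge h$. Parts (b) and (c) of Lemma~\ref{lem:upper} give $\sigma\le1/(P+\beta)$. Thus $\alpha\le\kappa$.

With $R_F=\sigma\beta^2$, the bound in Lemma~\ref{lem:average} is affine in $\sigma$. At $\sigma=h$ it equals $\Psi(\alpha)$. At $\sigma=1/(P+\beta)$ it equals
\[
(P-\beta)+\frac{2\beta^2}{P+\beta}.
\]
Both terms increase with $\alpha$, because $P>\beta$. At $\alpha=\kappa$ their sum is $\Psi(\kappa)$. Hence $J\le\Psi^*$.

\textbf{Part (b).} Lemma~\ref{lem:upper}(a) and $J>\Delta$ give $\alpha>D(P-\bar b)\ge R_F(\Delta-1)$. Together with \eqref{eq:RF}, this yields
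\[
\alpha<\frac4{\Delta-1},\qquad R_F<\frac4{(\Delta-1)^2}.
\]
If $\Prob(A\le0)>0$, then $R_L\le\Delta$, and $J\le\Delta+O(\Delta^{-2})$. Otherwise Lemma~\ref{lem:average} applies with $\omega\le\alpha$. By \eqref{eq:RF},
\[
(1-\omega)\sigma\ge\frac{(1-\alpha)\alpha^2}{(1+\alpha)^2}\ge(1-3\alpha)\alpha^2 .
\]
By \eqref{eq:expand}, $P^2/(2P+\alpha)\ge\Delta/2$, and
\[
J\le\Delta+\frac\alpha2-\frac{\Delta\alpha^2}2+\frac{3\Delta\alpha^3}2+\frac{\alpha^2}{4\Delta}+R_F\le\Delta+\frac1{8\Delta}+O(\Delta^{-2}).
\]
The implied constants do not depend on the lease or the equilibrium. Conversely, $k=1/(2\Delta)$ satisfies $k\le\kappa$, and \eqref{eq:expand} gives $\Psi(k)=\Delta+1/(8\Delta)+O(\Delta^{-2})$.

\textbf{Part (c).} Consider a pure equilibrium $(\alpha,b)$ with $J>\Delta$, and put $M=P+b>\Delta$. By \eqref{eq:left} and \eqref{eq:focF}, $\Phi$ is differentiable at $\alpha-b<0$. Then \eqref{eq:focL} and \eqref{eq:D} give $g=1/M$. So $R_F=b^2/M$ and $J=P-b+2b^2/M$. By \eqref{eq:RF}, $\alpha\le2b/\sqrt M$. Since $b\le1$,
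\[
J-\Delta\le b\Bigl(\frac2{\sqrt M}+\frac2M-1\Bigr).
\]
The right side is negative for $M\ge8$, a contradiction. \hfill$\square$

\end{document}
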